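# The Conservatism of Convex Polynomial and Max-of-Quadratics Terminal Costs in Risk-Averse Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow and Pavone proved that risk-averse model predictive control (MPC) is stabilizing when a quadratic terminal cost and a linear terminal gain satisfy a matrix inequality. This paper asks how much of the conservatism of that condition can be removed by two standard families of richer terminal costs. For equiprobable scenarios and any law-invariant coherent risk measure, we find the exact worst-case loss in decay rate, over all state dimensions. For terminal costs built from convex forms of degree at most $2d$, it is the multiplicative distance from the risk measure to the nearest of the norms $L^1,\dots,L^d$. For maxima of polynomially many quadratics, it is the distance to the nearer of $L^1$ and $L^\infty$. Both hierarchies therefore converge, uniformly in the dimension, only for the expectation and the worst case. Without any symmetry, we treat every polytopic risk measure that is neither an expectation nor a maximum over a set of scenarios. There, some $n$-state systems with a fixed stability margin require convex forms of degree $n^{\Omega(1)}$, or $\exp(n^{\Omega(1)})$ quadratic pieces.

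## I. Introduction

Stability proofs for MPC usually rest on a terminal cost that decreases under some terminal control law. Chow and Pavone [1] carried this argument over to linear systems with multiplicative uncertainty and nested coherent risk measures. Their terminal cost is quadratic, and their condition reduces to a linear matrix inequality (LMI) at each vertex of the risk envelope. They left its conservatism open. The constrained designs in [2], [3] also use quadratic terminal costs, although [3] states the terminal condition for general ones. Nonquadratic value functions under additive noise are approximated in [4].

The two ends of the risk spectrum are well understood. For the expectation, quadratic Lyapunov functions lose nothing. For the worst case over $L$ scenarios they are conservative [5], but there are two standard remedies. Forms of degree $2d$ lose at most a factor $L^{1/d}$ in the decay rate of the squared state, in every dimension [6], [7]. Maxima of polynomially many quadratics reach any fixed accuracy [8]. The lower bounds on the degree or the number of pieces in [9], [10] concern systems whose stability margin tends to zero.

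One would expect the same remedies to work for the risk measures in between. We show that they do not. We consider convex terminal costs, since convexity is what keeps the MPC problem of [1] a convex program.

This paper makes three contributions. First, for equiprobable scenarios and law-invariant risk, we determine the exact conservatism of convex forms of each degree, and of maxima of polynomially many quadratics (Theorem VI.4). The upper bounds adapt known constructions. The main work is the matching lower bound, which in particular shows that $L^{1/d}$ is sharp for convex forms in the worst-case setting. Second, we prove a dichotomy for arbitrary polytopic risk measures (Theorem VII.1). At every fixed margin, bounded degree and polynomially many pieces suffice for expectations and for maxima over a set of scenarios. For every other such measure, at a small enough fixed margin, the required degree is $n^{\Theta(1)}$ and the required number of pieces is $\exp(n^{\Theta(1)})$. Third, we evaluate the constants. For example, take Conditional Value-at-Risk at level $\alpha$ with $L\ge\alpha^{-3}$ equiprobable scenarios and $\alpha L$ an integer. The LMI of [1] then loses exactly $1/\alpha$, and no fixed degree improves this factor.

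Section II reviews the tools, and Section III describes the model. Section IV defines conservatism. Sections V and VI prove the upper and lower bounds. Section VII treats general polytopic risk measures, Section VIII gives examples, and Section IX concludes.

## II. Review of Nested Risk and Polynomial Norms

### A. Nested risk measures

Let $\mathcal W=\{0,\dots,L-1\}$, $L\ge2$, be the set of scenarios. A coherent risk measure has the form
$$\rho(z)=\max_{q\in\mathcal U}q^Tz,$$
where the *envelope* $\mathcal U$ is a compact convex set of probability vectors. It is *polytopic* if $\mathcal U$ is a polytope.

For $Z:\mathcal W^t\to\mathbb R$, the nested risk is $\rho^t(Z)=\rho\big(j\mapsto\rho^{t-1}(Z(j,\cdot))\big)$. It is monotone, positively homogeneous and subadditive. For $Y,Z\ge0$ and $q_1,\dots,q_t\in\mathcal U$, induction gives
$$\rho^{s+t}(Y\otimes Z)=\rho^s(Y)\rho^t(Z),\qquad \rho^t(Z)\ge\mathbb E_{q_1\otimes\cdots\otimes q_t}Z. \tag{1}$$

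### B. Two families of squared norms

**Definition II.1.** The family $\mathcal P_d$ consists of the functions $V=p^{1/r}$, where $p$ is a positive definite convex form of degree $2r$ and $r\le d$. The family $\mathcal Q_K$ consists of the positive definite functions that are maxima of at most $K$ positive semidefinite quadratic forms.

All these functions are squared norms. Both families are closed under positive scaling and under restriction to subspaces, and $\mathcal Q_K$ contains the squared polyhedral norms with $2K$ facets. If $V=\max_{i\le K}q_i$ and $d\ge\ln K$, then
$$V\le\Big(\sum_iq_i^d\Big)^{1/d}\le eV, \tag{2}$$
and the middle function belongs to $\mathcal P_d$.

### C. Random vectors

For a squared norm $V$, let $\|T\|_V$ be the projective tensor norm induced by $V^{1/2}$. It is the infimum of $\sum_i\prod_lV(x_{il})^{1/2}$ over all representations $T=\sum_i\bigotimes_lx_{il}$. We use five standard facts.

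**(P1) Contraction** [14, Ch. 4]. If the $x_i$ are independent and symmetric and $|\alpha_i|\le1$, then $\mathbb EV(\sum\alpha_ix_i)\le\mathbb EV(\sum x_i)$.

**(P2) Hoffmann-Jørgensen–Talagrand inequality** [14, Thm. 6.20]. There is an absolute constant $C$ such that, for independent centered $x_i$, any seminorm and $s\ge2$,
$$\Big(\mathbb E\big\|\sum x_i\big\|^s\Big)^{1/s}\le Cs\Big(\mathbb E\big\|\sum x_i\big\|+\big(\mathbb E\max_i\|x_i\|^s\big)^{1/s}\Big).$$

**(P3) Polarization.** If $V^r$ is a form of degree $2r$, its symmetric multilinear form has norm at most $(2r)^{2r}/(2r)!\le e^{2r}$. Hence $\mathbb EV(x)^r\le e^{2r}\|\mathbb Ex^{\otimes2r}\|_V$. Likewise, if $q$ is quadratic and $0\le q\le V$, then $\mathbb Eq(x)\le\|\mathbb Ex^{\otimes2}\|_V$.

**(P4) Cumulants.** For a bounded symmetric random vector $x$, let $\operatorname{cum}_m(x)$ be its cumulant tensor of order $2m$. Cumulants add over independent sums. Moment tensors are sums of tensor products of cumulants, and conversely, with coefficients depending only on the order. Thus
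$$\|\operatorname{cum}_m(x)\|_V\le C_m\,\mathbb EV(x)^m,\qquad \|\mathbb Ex^{\otimes2r}\|_V\le C_r\max_{m\le r}\|\operatorname{cum}_m(x)\|_V^{r/m}.$$

**(P5) Diagonal sums.** For tensors $T_{ul}$ and scalars $|\kappa_u|\le1$,
$$\Big\|\sum_u\kappa_u\bigotimes_{l=1}^tT_{ul}\Big\|_V\le2^t\prod_{l=1}^t\max_S\Big\|\sum_{u\in S}T_{ul}\Big\|_V .$$
To see this, take independent signs $\varepsilon_{ul}$ for $l<t$ and put $\varepsilon_{ut}=\kappa_u\prod_{l<t}\varepsilon_{ul}$. The tensor on the left equals $\mathbb E\bigotimes_l\sum_u\varepsilon_{ul}T_{ul}$.

Finally, let $\gamma_i$ be independent standard Gaussians and $x_i$ fixed vectors. The moment tensor of order $2r$ of $\sum\gamma_ix_i$ is a sum over at most $(2r)^r$ pairings. So (P3) gives
$$\mathbb EV\Big(\sum\gamma_ix_i\Big)\le2e^2d\sum V(x_i)\qquad(V\in\mathcal P_d). \tag{3}$$

## III. Model Description

As in [1], the system is
$$x_{t+1}=A_{w_t}x_t+B_{w_t}u_t,\qquad x_t\in\mathbb R^n,\quad w_t\in\mathcal W,$$
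with stage cost $x^TQx+u^TRu$ and $Q,R\succ0$. A closed loop is *uniformly globally risk-sensitive exponentially stable* (UGRSES) if, for some $C$ and some $\lambda<1$,
$$\rho^t(|x_t|^2)\le C\lambda^t|x_0|^2\quad\text{for all }t,x_0. \tag{4}$$

The MPC law minimizes the nested risk of $N\ge1$ stage costs plus a terminal cost $V$, and applies the first input. For a squared norm $V$, the terminal condition asks for a gain $F$ such that
$$x^T(Q+F^TRF)x+\rho\big(j\mapsto V((A_j+B_jF)x)\big)\le V(x)\quad\text{for all }x. \tag{5}$$
For quadratic $V$, feasibility of (5) is equivalent to feasibility of the condition in [1, Thm. VII.1]. The stability argument of [1], [3] does not need $V$ to be quadratic.

**Lemma III.1.** If (5) holds, the MPC closed loop is UGRSES.

*Proof.* Let $J_N$ be the optimal cost with horizon $N$, and let $J_0=V$. By (5), $J_1\le J_0$. Monotonicity of the Bellman operator then gives $J_N\le J_{N-1}\le V$. Along the closed loop,
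$$J_N(x)\ge x^TQx+\rho(J_{N-1}(x^+))\ge x^TQx+\rho(J_N(x^+)).$$
Since $x^TQx\le J_N\le V$, we get $\rho(J_N(x^+))\le\lambda J_N(x)$ for some $\lambda<1$. Iterating yields (4). ∎

## IV. Problem Formulation

For a tuple $M=(M_j)_{j\in\mathcal W}$, let $\lambda(M)$ be the infimum of the $\lambda>0$ for which $x_{t+1}=M_{w_t}x_t$ satisfies (4) with some $C$. A squared norm $V$ *certifies the rate* $\mu$ for $M$ if
$$\rho\big(j\mapsto V(M_jx)\big)\le\mu V(x)\quad\text{for all }x.$$
This implies $\mu\ge\lambda(M)$. A multiple of $V$ satisfies (5) exactly when $V$ certifies a rate below one for $M_j=A_j+B_jF$.

**Definition IV.1 (Conservatism).** Let $\Gamma_d$ be the infimum of the $\gamma$ with the following property: for every $n$, every tuple $M$ of $n\times n$ matrices and every $\mu>\gamma\lambda(M)$, some $V\in\mathcal P_d$ certifies $\mu$. Let $\Gamma_{\max}$ be the infimum of the $\gamma$ for which the same holds with $\mathcal Q_{n^\xi}$ in place of $\mathcal P_d$, for some exponent $\xi$ depending only on $\gamma$ and $\rho$.

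Thus (5) is feasible in $\mathcal P_d$ whenever some linear gain achieves a rate below $1/\Gamma_d$, and no larger threshold has this property. The constant $\Gamma_1$ is the conservatism of the LMI in [1]. Our examples take $A_j=M_j$ and $B_j=0$, so the lower bounds also hold if nonlinear terminal laws are allowed.

Sections V and VI use the following assumption.

**Assumption IV.2.** The envelope $\mathcal U$ is invariant under cyclic shifts of the scenarios.

This holds whenever the scenarios are equiprobable and $\rho$ is law invariant. We view $\mathcal W^t$ as a group under coordinatewise addition modulo $L$. Under the assumption, $\rho^t$ is invariant under translations of this group. Also, $\mathcal U$ contains the uniform distribution, so $\rho^t$ dominates the uniform mean.

Let $\|z\|_r=(L^{-1}\sum_jz_j^r)^{1/r}$ and $\|z\|_\infty=\max_jz_j$. Taking maxima over nonzero $z\ge0$, define
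$$a_r=\max_z\frac{\rho(z)}{\|z\|_r},\qquad b_r=\max_z\frac{\|z\|_r}{\rho(z)},\qquad \Delta_r=a_rb_r .$$
The number $\Delta_r$ is the multiplicative distance from $\rho$ to the $L^r$ norm. With $e_0$ a coordinate vector, $b_1=a_\infty=1$, $\Delta_1=L\rho(e_0)$ and $\Delta_\infty=1/\rho(e_0)$.

## V. Upper Bounds

The first construction below is the moment Lyapunov function that underlies [6], [7], [11]. The second is from [8].

**Lemma V.1.** Under Assumption IV.2, $\Gamma_d\le\min_{r\in\{1,\dots,d\}}\Delta_r$ and $\Gamma_{\max}\le\min\{\Delta_1,\Delta_\infty\}$.

*Proof.* Nesting the inequality $\|z\|_r\le b_r\rho(z)$ gives $(\mathbb EZ^r)^{1/r}\le b_r^t\rho^t(Z)$ for uniform disturbances and $Z\ge0$. So, for $\nu>b_r\lambda(M)$, the series
$$p(x_0)=\sum_{t\ge0}\nu^{-rt}\,\mathbb E|x_t|^{2r}$$
converges to a positive definite convex form. It satisfies $L^{-1}\sum_jp(M_jx)\le\nu^rp(x)$. Therefore $p^{1/r}$ certifies $a_r\nu$. This proves the first bound, and also $\Gamma_{\max}\le\Delta_1$.

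Now let $\nu>b_\infty\lambda(M)$, and write $M_w$ for the product along a word $w$. Then $V_*(x)=\sup_w\nu^{-|w|}|M_wx|^2$ is a squared norm with $V_*(M_jx)\le\nu V_*(x)$. John's theorem gives a quadratic form $q$ with $V_*\le q\le nV_*$. For $\mu=n^{1/l}\nu$, the function
$$V(x)=\max_{|w|<l}\mu^{-|w|}q(M_wx)$$
satisfies $V(M_jx)\le\mu V(x)$ for every $j$. Choosing $l=\max\{1,\lceil\varepsilon^{-1}\ln n\rceil\}$ gives $\mu\le e^\varepsilon\nu$ with polynomially many pieces. ∎

## VI. Matching Lower Bounds

### A. Two auxiliary constructions

The first lemma turns a system driven by words into a system driven by single scenarios.

**Lemma VI.1.** For $w\in\mathcal W^T$, let $G_w=g_wf_w^T$ be matrices on $\mathbb R^{n_0}$ such that
$$\rho^T\big(w'\mapsto(f_{w'}^Tg_w)^2\big)\le1\quad\text{for all }w .$$
There is a tuple $M$ of dimension at most $L^Tn_0$, with $\lambda(M)\le1$, that has the following property. If $V$ certifies $\mu$ for $M$, then $V$ has restrictions $V_v$ to copies of $\mathbb R^{n_0}$, indexed by the words with $|v|<T$, such that
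$$\rho^s\big(w\mapsto V_{vw}(x)\big)\le\mu^sV_v(x)\qquad(|v|+s\le T). \tag{6}$$
Here $V_w(x)$ means $V_\emptyset(G_wx)$ when $|w|=T$. Assumption IV.2 is not needed.

*Proof.* The state space is a direct sum of copies of $\mathbb R^{n_0}$, one for each word $v$ with $|v|<T$. If $|v|<T-1$, let $M_j$ move copy $v$ identically to copy $vj$. If $|v|=T-1$, let it map copy $v$ to copy $\emptyset$ by $G_{vj}$. Iterating the certificate inequality gives (6).

A state in a single copy becomes a bounded multiple of some $g_w$ within $T$ steps. Each later period $w'$ replaces $g_w$ by $(f_{w'}^Tg_w)g_{w'}$. By hypothesis, the nested risk of the squared state stays bounded. Subadditivity extends this to all initial states. ∎

**Lemma VI.2.** Under Assumption IV.2, for each $k\ge1$ and $r\in\{1,2,\dots,\infty\}$, there are numbers $N_r,\omega_r$ and a partition of $\mathcal W^k$ into at most $N_r$ cells $C$ such that
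$$\rho^k(1_C)\le\omega_r,\qquad \omega_rN_r^{1/r}\le(k+1)^L(k\ln L+2)\,b_r^{-k}.$$
For $r=1$ we take a single cell and $\omega_1=1$. For $r=\infty$ we take singletons and $\omega_\infty=b_\infty^{-k}$.

*Proof.* The two special cases follow from (1). Otherwise choose $\zeta\ge0$ with $\rho(\zeta)=1$ and $\|\zeta\|_r=b_r$. The function $\zeta^{\otimes k}$ takes at most $(k+1)^L$ values. So it has a value $y$ whose level set $S$ has density $\eta$ with $y^r\eta\ge b_r^{rk}/(k+1)^L$. By (1), $\rho^k(1_S)\le1/y=:\omega_r$.

Take $N_r=\lceil(k\ln L+1)/\eta\rceil$ independent random translates of $S$. They miss a given word with probability less than $L^{-k}$, so some choice of translates covers $\mathcal W^k$. Shrink them to a partition. ∎

### B. The main construction

**Proposition VI.3.** Let Assumption IV.2 hold. Let $\mathcal R$ be $\{1,\dots,d\}$ or $\{1,\infty\}$, let $1\le\mu<\min_{r\in\mathcal R}\Delta_r$, and fix $\xi$. There is a tuple $M$, of some dimension $n$, with $\lambda(M)\le1$ and such that:

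- if $\mathcal R=\{1,\dots,d\}$, no $V\in\mathcal P_d$ certifies $\mu$;
- if $\mathcal R=\{1,\infty\}$, no $V\in\mathcal Q_{n^\xi}$ certifies $\mu$.

*Proof.* The disturbance will descend a tree, read one coordinate of the state at a leaf, and restart from a multiple of a sign vector. Given a certificate, we climb this tree and build random states on which the certificate is large. Their cumulants of orders $2,4,\dots,2d$ are made small, one order at a time. A convex form of degree at most $2d$ cannot be large on such states.

The role of the integers $r$ parallels a known fact: an infinite-dimensional space with a polynomial norm [12] contains some $\ell_{2r}$ [13]. Step 4 is a blocking argument in the spirit of James [18].

**Constants.** Choose $\mu<\beta<\beta'<\min_{r\in\mathcal R}\Delta_r$ and put $\theta=\beta/\beta'<1$. For each finite $r\in\mathcal R$, choose a strictly positive vector $z_r$ with
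$$\rho(z_r)=1,\qquad\|z_r\|_r\le b_r/\beta'.$$
This is possible because $1/a_r<b_r/\beta'$. The entries of $z_r$ are at most $L$, since $\rho$ dominates the mean.

Choose an integer $J$ with $\beta L^2\theta^J\le\theta$. For $1\le i\le|\mathcal R|$, put $\ell_i=J^{|\mathcal R|-i}$, and let $\ell=\sum_i\ell_i$. Choose an integer $H>\ell$ with
$$(L\beta)^{2\ell}(\mu/\beta)^H<1. \tag{7}$$
The last parameter is a large integer $k$. Put $\delta_i=\theta^{k\ell_i}$, so that
$$(\beta L^2)^{k\ell_i}\delta_{i-1}\le\delta_i\qquad(i\ge2). \tag{8}$$

We write $X\lesssim Y$ if $X\le k^CY$ for all large $k$, with $C$ independent of $k$ and of the certificate. A subset of a finite set is *large* if its density is $\gtrsim1$. The argument has a number of steps bounded independently of $k$, so these polynomial losses may accumulate.

**Step 1: the system.** Let $\Sigma=\mathcal W^k$. A *pattern* is a sequence $\tau\in\mathcal R^s$. A *$\tau$-cell* is a product $C_1\times\dots\times C_s\subset\Sigma^s$, where $C_i$ is a cell from Lemma VI.2 for $r=\tau_i$. Put $\omega(\tau)=\prod_i\omega_{\tau_i}$. By (1), every $\tau$-cell $C$ satisfies $\rho^{ks}(1_C)\le\omega(\tau)$.

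Call the elements of $\Sigma^H$ *leaves*, and let $(e_f)$ be the standard basis of $\mathbb R^{\Sigma^H}$. For each $\tau\in\mathcal R^H$, each leaf $f$ and each $j\le k^4$, choose a vector $\chi_{\tau,f,j}$. Its entries are $\pm1$ on the $\tau$-cell of $f$ and $0$ elsewhere. We require that
$$\frac1{k^4|S|}\sum_{f\in S}\sum_j\chi_{\tau,f,j}\chi_{\tau,f,j}^T\succeq\frac14\sum_{f\in C}e_fe_f^T \tag{9}$$
for every $\tau$-cell $C$ and every $S\subset C$ with $|S|\ge|C|/k^2$.

Random signs achieve this. Indeed, an $m\times m'$ random sign matrix with $m/m'$ above an absolute constant has least singular value at least $\sqrt m/2$, except with probability $2e^{-cm}$ [16, Thm. 4.6.1]. Here $m\ge k^2|C|$. A union bound over the $2^{|C|}$ subsets and the $e^{O(k)}$ cells succeeds for large $k$.

Take $t_0=O(\log k)$ and a map $\iota\mapsto(\tau,j)$ from $\mathcal W^{t_0}$ onto all pairs. With $T=kH+t_0$, define
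$$g_{f\iota}=\chi_{\tau,f,j}/\sqrt{\omega(\tau)},\qquad G_{f\iota}=g_{f\iota}e_f^T .$$
Since $\rho^{kH}(1_C)\le\omega(\tau)$, Lemma VI.1 applies. It gives a tuple $M$ with $\lambda(M)\le1$ and $n=e^{O(k)}$. Suppose that a function $V$ in the stated family certifies $\mu$.

**Step 2: bounds at the leaves and at the root.** Let $\varphi(f)=\max_\iota V_\emptyset(g_{f\iota})$. Since $\rho$ dominates the mean, (6) gives
$$V_f(e_f)\ge(\mu L)^{-t_0}\varphi(f),\qquad V_\emptyset(x)\ge(\mu L)^{-T}(e_f^Tx)^2\varphi(f).$$
The vectors $g_{f'\iota}$ with pattern $(1,\dots,1)$ have all entries $\pm1$. Hence $\varphi(f')\ge(\mu L)^{-T}\varphi(f)$ for all $f,f'$, and the values of $\varphi$ lie in $O(k)$ dyadic intervals. After scaling $V$, we have $1\le\varphi\le2$ on a set $\Omega_*$ of density at least $c/k$.

Remove from $\Omega_*$ every leaf that lies in a cell $C$, of any pattern, with $|C\cap\Omega_*|<|C|/k^2$. This removes density at most $|\mathcal R|^H/k^2$, so the remainder $\Omega_0$ is large.

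If a $\tau$-cell $C\subset\Sigma^H$ meets $\Omega_0$, then for independent signs $\varepsilon_f$,
$$\mathbb EV_\emptyset\Big(\sum_{f\in C}\varepsilon_fe_f\Big)\lesssim\omega(\tau). \tag{10}$$
To prove this, take $S=C\cap\Omega_*$ in (9). Each vector there has $V_\emptyset(\chi)\le2\omega(\tau)$. Consider the centered Gaussian whose covariance is the left side of (9). Its expected $V_\emptyset$ is $\lesssim\omega(\tau)$ by (3), combined with (2) in the case of $\mathcal Q_{n^\xi}$. By Jensen's inequality, reducing the covariance cannot increase this expectation, and replacing Gaussians by signs costs at most a factor $\pi/2$. This proves (10).

A word $v\in\Sigma^{H-h}$ is a *node of height $h$*. Put $\Phi_v=\mu^{kh}V_v$ and write $\|\cdot\|_v$ for its projective norm. Then (6) becomes
$$\Phi_u(x)\ge\rho^{ks}\big(w\mapsto\Phi_{uw}(x)\big),\qquad w\in\Sigma^s. \tag{11}$$

**Step 3: fields.** A *field of height $h$* consists of a large set $\Omega$ of nodes of height $h$ and independent random vectors
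$$x_v=\sum_{f\text{ extending }v}\varepsilon_f\sqrt{y_f}\,e_f\qquad(v\in\Omega).$$
The weights $y_f\ge0$ take finitely many values and are independent of the signs. Put $x_v=0$ for $v\notin\Omega$, and $x_S=\sum_{v\in S}x_v$.

A *bundle* is a set $uC=\{uw:w\in C\}$, specified by a node $u$ of height $h+s$, a pattern $\tau\in\mathcal R^s$ and a $\tau$-cell $C$. Its *allowance* is $\beta^{ks}\omega(\tau)$. We permit $s=0$, in which case the bundle is one node and its allowance is one.

A field has *stage $i$* if it satisfies the following conditions.

- **(F1)** $\mathbb E\Phi_v(x_v)\gtrsim1$ for all $v\in\Omega$.
- **(F2)** $(\mathbb E\Phi_u(x_v)^k)^{1/k}\lesssim\mathbb E\Phi_u(x_v)$ whenever the node $u$ is a prefix of $v$.
- **(F3)** There are $\tau_0\in\mathcal R^h$ and a $\tau_0$-cell $C_0$ such that every $x_v$ is supported on $vC_0\cap\Omega_0$, and
$$y_f\le(L\beta)^{k(\ell_1+\dots+\ell_i)}\beta^{-kh}/\omega(\tau_0).$$
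- **(F4)** If $S$ is a subset of a bundle $uC$ with allowance $B$, then $\|\operatorname{cum}_m(x_S)\|_u\lesssim(\delta_iB)^m$ for $1\le m\le i$.

By Step 2, the vectors $x_f=\varepsilon_fe_f$, $f\in\Omega_0$, form a field of height $0$ and stage $0$.

We record two consequences of these conditions. First, let $x$ be a deterministic linear combination of the $x_v$ whose nodes extend $u$. Then
$$(\mathbb E\Phi_u(x)^k)^{1/k}\lesssim\mathbb E\Phi_u(x). \tag{12}$$
To see this, apply (P2) with exponent $2k$. There are at most $L^{kH}$ summands, so the $L^{2k}$ norm of their maximum is at most $L^{H/2}$ times the largest individual $L^{2k}$ norm. Now use (F2) and (P1).

Second, every field satisfying (F1) and (F3) has
$$h<H-\ell. \tag{13}$$
Indeed, take $v\in\Omega$ and apply (10) to the cell $\Sigma^{H-h}\times C_0$. With (11) and (P1), this gives
$$1\lesssim\mathbb E\Phi_v(x_v)\le L^{k(H-h)}\mathbb E\Phi_\emptyset(x_v)\lesssim\big[(L\beta)^{H-h+\ell}(\mu/\beta)^H\big]^k .$$
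If $H-h\le\ell$, the right side is exponentially small by (7).

**Step 4: saturation.** We claim that a field of stage $i$ can be replaced by one of the same stage that is *saturated*. This means that
$$\mathbb E\Phi_u(x_S)\le B \tag{14}$$
whenever $S$ is a subset of a bundle $uC$ with $s\ge1$ and allowance $B$.

Call a bundle with $s\ge1$ *heavy* if $\mathbb E\Phi_u(x_{uC})$ exceeds its allowance. If the heavy bundles cover at most half of $\Omega$, delete the covered nodes. Conditions (F1)–(F4) persist, and (14) follows from (P1).

Otherwise, the heavy bundles of some one pattern $\tau\in\mathcal R^s$ cover a large set. By averaging over the $\tau$-cells, there is a single cell $C$ for which $\Omega'=\{u:uC\text{ is heavy}\}$ is large. Define
$$x'_u=x_{uC}\big/\sqrt{\beta^{ks}\omega(\tau)}\qquad(u\in\Omega').$$
This is a field of height $h+s$. It satisfies (F1) by heaviness, (F2) by (12), and (F3) with the cell $C\times C_0$. A new bundle $u'C'$ corresponds to the old bundle $u'(C'\times C)$, and allowances multiply. So (F4) also holds.

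The height has increased, so after at most $H$ repetitions the first case occurs.

**Step 5: gaining one order.** We claim that a saturated field of stage $r-1$ yields a field of stage $r$, for every finite $r\in\mathcal R$.

Put $s=\ell_r$. By (13), there are nodes of height $h+s$. Choose $q\in\mathcal U$ with $q^Tz_r=1$, and let $Z=z_r^{\otimes ks}$ and $\Pi=q^{\otimes ks}$. For a node $u$ of height $h+s$ and a shift $a\in\Sigma^s$, set
$$x_{u,a}=\sum_{w\in\Sigma^s}\sqrt{Z(w+a)}\;x_{uw}.$$
All shifts of $q$ belong to $\mathcal U$. So (11), (1), (P1) and (F1) give
$$\mathbb E\Phi_u(x_{u,a})\ge\sum_w\Pi(w+a)\,\mathbb E\Phi_{uw}(x_{u,a})\gtrsim\sum_{w:\,uw\in\Omega}\Pi(w+a)Z(w+a).$$
The last sum lies in $[0,1]$, and its average over $(u,a)$ is the density of $\Omega$. Hence there is a large set $\Omega'$ of nodes $u$, each having a large set of shifts with $\mathbb E\Phi_u(x_{u,a})\gtrsim1$.

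Fix $u\in\Omega'$ and a node $u'$ that is a prefix of $u$. Since $z_r>0$, (P1) shows that $a\mapsto\mathbb E\Phi_{u'}(x_{u,a})$ varies by a factor of at most $e^{O(k)}$. There are at most $H+1$ such prefixes. So the shifts just selected contain a large set $\mathcal A_u$ on which each of these functions varies by a factor of at most two.

Draw $a_u$ uniformly from $\mathcal A_u$, independently of everything else, and put $x'_u=x_{u,a_u}$. Condition (F1) holds by construction. Condition (F2) follows from (12), applied for each shift, and the choice of $\mathcal A_u$. Condition (F3) holds with the cell $\Sigma^s\times C_0$, because $Z\le L^{ks}$.

It remains to prove (F4). Write $Z_w=Z(w+a_u)$. Conditionally on $a_u$, the cumulant of order $2m$ of $x'_u$ is $\sum_wZ_w^m\operatorname{cum}_m(x_{uw})$, and odd cumulants vanish. The law of total cumulance [15] therefore gives
$$\operatorname{cum}_m(x'_u)=\sum_\pi\ \sum_{w_1,\dots,w_t}\kappa\big(Z_{w_1}^{m_1},\dots,Z_{w_t}^{m_t}\big)\bigotimes_{l=1}^t\operatorname{cum}_{m_l}(x_{uw_l}). \tag{15}$$
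Here $\pi$ ranges over the partitions of $\{1,\dots,2m\}$ into blocks of even sizes $2m_1,\dots,2m_t$. Each tensor factor occupies the positions of its block, and $\kappa$ is the scalar joint cumulant.

Let $S'\subset\Omega'$ lie in a bundle $u'C'$ with allowance $B$. For $m\le r$, sum (15) over $u\in S'$ and measure the result in $\|\cdot\|_{u'}$. There are two kinds of terms.

*Terms with every $m_l\le r-1$.* Fix $\pi$ and $w_1,\dots,w_t$. Each set $\{uw_l:u\in S'\}$ lies in the old bundle $u'(C'\times\Sigma^s)$, whose allowance is $\beta^{ks}B$. Also $|\kappa|\lesssim L^{ksm}$, and there are at most $L^{ksm}$ choices of the words. By (P5), the old (F4) and (8), these terms have total norm
$$\lesssim\big((\beta L^2)^{ks}\delta_{r-1}B\big)^m\le(\delta_rB)^m .$$
There are no such terms when $r=1$.

*The term with $m=r$ and $t=1$.* This term is
$$\sum_{u\in S'}\sum_w\mathbb E[Z_w^r]\operatorname{cum}_r(x_{uw}).$$
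Since $\mathcal A_u$ is large, $0\le\mathbb EZ_w^r\lesssim\|z_r\|_r^{rks}$. Split the sum over $w$ into the at most $N_r^s$ cells $C$ of pattern $(r,\dots,r)$. For any subset $S$ of $u'(C'\times C)$, (P4), (12) and (14) give
$$\Big\|\sum_{v\in S}\operatorname{cum}_r(x_v)\Big\|_{u'}=\|\operatorname{cum}_r(x_S)\|_{u'}\lesssim(\beta^{ks}\omega_r^sB)^r .$$
By (P5) with $t=1$ and Lemma VI.2, the whole term has norm
$$\lesssim\|z_r\|_r^{rks}N_r^s(\beta^{ks}\omega_r^sB)^r\lesssim\Big(\big(\beta\|z_r\|_r/b_r\big)^{ks}B\Big)^r\le(\delta_rB)^r .$$
This proves (F4), and hence the claim.

**Step 6: the contradiction for convex forms.** Alternating Steps 4 and 5 produces a field of stage $d$. Take $v\in\Omega$ and apply (F4) to the bundle $\{v\}$. This gives $\|\operatorname{cum}_m(x_v)\|_v\lesssim\delta_d^m$ for all $m\le d$.

For some $r\le d$, the function $\Phi_v^r$ is a form of degree $2r$. By (P3) and (P4), $\mathbb E\Phi_v(x_v)^r\lesssim\delta_d^r$. Since $\delta_d=\theta^k$ is exponentially small, this contradicts (F1).

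**Step 7: the contradiction for maxima of quadratics.** Steps 4 and 5 produce a saturated field of stage $1$. Choose a node $u$ of height $h+1$ for which $\{w\in\Sigma:uw\in\Omega\}$ is large, and let $x=x_{u\Sigma}$. By (11), (P1) and (F1), $\mathbb E\Phi_u(x)\gtrsim1$.

On the other hand, let $q$ be one of the quadratic pieces of $\Phi_u$. By (P3), (F4) and (8),
$$\mathbb Eq(x)\lesssim\delta_1\beta^k\le\delta_2.$$
Applying (14) to singleton cells gives $\mathbb E\Phi_u(x_{uw})\le(\beta/b_\infty)^k\le\delta_2$. Apply (P2) to the seminorm $\sqrt q$, and bound the maximum by (F2) as in the proof of (12). This yields $(\mathbb Eq(x)^k)^{1/k}\lesssim\delta_2$. There are at most $n^\xi=e^{O(k)}$ pieces, so
$$\mathbb E\Phi_u(x)\le\Big(\sum_q\mathbb Eq(x)^k\Big)^{1/k}\lesssim\delta_2=\theta^k .$$
This is again a contradiction for large $k$. ∎

### C. The exact constants

**Theorem VI.4 (Exact Conservatism).** For every coherent risk measure satisfying Assumption IV.2 and every $d\ge1$,
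$$\Gamma_d=\min\{\Delta_1,\dots,\Delta_d\},\qquad \Gamma_{\max}=\min\{\Delta_1,\Delta_\infty\}.$$
Unless $\rho$ is the mean or the maximum, both $\inf_d\Gamma_d$ and $\Gamma_{\max}$ exceed one.

*Proof.* All the constants are at least one, so the formulas follow from Lemma V.1 and Proposition VI.3.

Constant vectors show that $a_r,b_r\ge1$. So $\Delta_r=1$ only if $\rho=\|\cdot\|_r$ on nonnegative vectors. For $1<r<\infty$ this is incompatible with $\rho(z+1)=\rho(z)+1$. For $r=1$ and $r=\infty$ it gives the mean and the maximum. Since $\Delta_r\to\Delta_\infty$, the last assertion follows. ∎

## VII. General Polytopic Risk Measures

We now drop Assumption IV.2 and let the degree grow with the dimension. An envelope that is a single point gives an expectation. An envelope that is a face of the probability simplex gives the maximum over a set of scenarios.

**Theorem VII.1 (Dichotomy).** Let $\mathcal U$ be a polytope. The constants below depend only on $\mathcal U$ and $\lambda_0$.

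1. Suppose $\mathcal U$ is a point or a face of the simplex, and let $\lambda_0<1$. Every $n$-dimensional $M$ with $\lambda(M)\le\lambda_0$ has certificates of a rate below one in $\mathcal P_d$ with $d=O(1)$, and in $\mathcal Q_K$ with $K=n^{O(1)}$.
2. For any $\mathcal U$ and $\lambda_0<1$, the same holds with $d=O(n)$ and $K=e^{O(n)}$.
3. Suppose $\mathcal U$ is neither a point nor a face. There are $\lambda_0<1$ and $c>0$ such that, for all large $n$, some $n$-dimensional $M$ with $\lambda(M)\le\lambda_0$ has the following property. Certifying the rate one requires $d\ge n^c$ in $\mathcal P_d$, and $K\ge\exp(n^c)$ in $\mathcal Q_K$.

*Proof.* **Parts 1 and 2.** Fix $\nu\in(\lambda_0,1)$. By subadditivity, the squared norm
$$V_*(x_0)=\sum_{t\ge0}\nu^{-t}\rho^t(|x_t|^2)$$
certifies $\nu$. If $\mathcal U$ is a point, $V_*$ is quadratic. If $\mathcal U$ is a face, apply Lemma V.1 to the scenarios of that face, for which $\Delta_r\le L^{1/r}$ and $\Delta_\infty=1$. This proves part 1.

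An $\varepsilon$-net of the dual unit ball of $V_*^{1/2}$ gives $K\le(3/\varepsilon)^n$ linear forms whose largest square lies between $(1-\varepsilon)^2V_*$ and $V_*$. Replacing this maximum by the $d$th root of the sum of $d$th powers costs a factor $K^{1/d}$. A small fixed $\varepsilon$ and $d=\lceil\varepsilon^{-1}n\ln(3/\varepsilon)\rceil$ prove part 2.

**Part 3.** The plan is to make $\rho^k$ imitate both a maximum and a sum. We use the following case of Shannon's coding theorem [17]. Let $\pi^0\ne\pi^1$ be distributions on $\mathcal W$. There is $c_0>0$ such that, for all large $k$, there are at least $e^{c_0k}$ binary words $a$ and disjoint sets $S_a\subset\mathcal W^k$ with
$$(\pi^{a_1}\otimes\dots\otimes\pi^{a_k})(S_a)\ge\tfrac12.$$

First apply this to two distinct points of $\mathcal U$. By (1), we obtain disjoint sets $T_l$ such that, for $y\ge0$,
$$\rho^k\Big(\sum_ly_l1_{T_l}\Big)\ge\frac12\max_ly_l. \tag{16}$$

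Next, since $\mathcal U$ is not a face, it has a vertex $q$ with at least two positive entries. The cone $\{z:\rho(z)=q^Tz\}$ has nonempty interior and is invariant under adding constants. So it contains positive vectors $z^0,z^1$ with $q^Tz^0=q^Tz^1=1$ for which the distributions $(q_jz^0_j)_j$ and $(q_jz^1_j)_j$ differ.

Apply the coding theorem to these two distributions, and enumerate the functions $(z^{a_1}\otimes\dots\otimes z^{a_k})1_{S_a}$ as $\zeta_1,\zeta_2,\dots$. They have disjoint supports, and (1) gives
$$\rho^k(\zeta_i)\le1,\qquad\rho^k\Big(\sum_iy_i\zeta_i\Big)\ge\frac12\sum_iy_i. \tag{17}$$

Let $c_0$ work for both codes. Let $D$ be the power of two with $D^3\le e^{c_0k}<8D^3$. Let $h_1,\dots,h_D\in\{\pm1\}^D$ be the columns of a Hadamard matrix. We work on $\mathbb R^{D^2}\otimes\mathbb R^D$, and we also index the first $D^3$ sets $T_l$ by pairs $(i',l')$.

For $(w,w',w'')\in(\mathcal W^k)^3$ with $\zeta_i(w)>0$, $w'\in T_l$ and $w''\in T_{(i',l')}$, where $i,i'\le D^2$ and $l,l'\le D$, define
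$$G_{ww'w''}\,x=\sqrt{\zeta_i(w)}\;x_{il}\;e_{i'}\otimes h_{l'}.$$
All other matrices are zero. By the first inequality in (17), Lemma VI.1 applies. It gives a tuple $M$ with $\lambda(M)\le1$ and dimension $e^{\Theta(k)}$.

Suppose $V\in\mathcal P_d$ certifies $\mu=e^{c_0/18}$. Scale $V$ so that $\max_{i,l}V_\emptyset(e_i\otimes h_l)=1$. Then (6), (16) and (17) give
$$\mu^{3k}V_\emptyset(x)\ge\frac18\sum_i\max_lx_{il}^2 . \tag{18}$$

Take $x=\sum_ix_i$ with $x_i=\varepsilon_ie_i\otimes e_{l_i}$, where the signs $\varepsilon_i$ and the indices $l_i$ are uniform and independent. The right side of (18) is then always $D^2/8$.

Each $e_l$ is an average of vectors $\pm h_{l'}$, so $V_\emptyset(x_i)\le1$ by convexity. Moreover,
$$\mathbb Ex_i^{\otimes2}=D^{-2}\sum_l(e_i\otimes h_l)^{\otimes2}$$
has projective norm at most $1/D$. Since there are $D^2$ indices $i$, it follows that
$$\sum_i\|\mathbb Ex_i^{\otimes2m}\|_{V_\emptyset}\le D^m\quad\text{for every }m\ge1 .$$

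Let $2r\le2d$ be the degree of the form defining $V$. Expand $\mathbb Ex^{\otimes2r}$ according to which indices $i$ coincide. There are at most $(2r)^{2r}$ partitions, and each contributes norm at most $D^r$. By (P3), some realization has $V_\emptyset(x)\le(2ed)^2D$. Since $\mu^{3k}\le\sqrt{2D}$, inequality (18) gives
$$d\ge c_1D^{1/4}$$
for an absolute constant $c_1>0$.

For $V\in\mathcal Q_K$, apply the same moment estimate to the middle function in (2). This loses only a factor $e$, and gives $\ln K\ge c_2D^{1/4}$ for large $k$.

Finally, replace $M$ by $M/\sqrt\mu$ and put $\lambda_0=1/\mu$. The number $D$ is at least a fixed positive power of the dimension. Padding with zero blocks covers every large $n$. ∎

## VIII. Examples

The scenarios are equiprobable in both examples.

**Example VIII.1 (Conditional Value-at-Risk).** Let $\alpha L$ be an integer in $\{1,\dots,L\}$, and let $\rho(z)$ be the mean of the $\alpha L$ largest entries of $z$. Hölder's inequality gives $a_r=\alpha^{-1/r}$, with equality at the indicator of $\alpha L$ scenarios.

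If $y$ is the $(\alpha L)$th largest entry of $z\ge0$, then
$$\rho(z)=y+\frac1{\alpha L}\sum_j(z_j-y)^+,\qquad\|z\|_r\le y+L^{-1/r}\sum_j(z_j-y)^+ .$$
Hence $b_r=\max\{1,\alpha L^{1-1/r}\}$, with equality at a constant or a coordinate vector. Theorem VI.4 gives
$$\Gamma_d=\min_{r\in\{1,\dots,d\}}\max\big\{\alpha^{-1/r},(\alpha L)^{1-1/r}\big\},\qquad\Gamma_{\max}=\min\{1/\alpha,\ \alpha L\}.$$
For $\alpha=1$, $\Gamma_d=1$. For $\alpha=1/L$, $\Gamma_d=L^{1/d}$. For $L\ge\alpha^{-3}$, all the constants equal $1/\alpha$, which is the value for the original LMI.

**Example VIII.2 (The risk measure in the experiments of [1]).** Take $L=3$ and
$$\rho(z)=\mathbb Ez+c\,\mathbb E(z-\mathbb Ez)^+,\qquad 0\le c\le1.$$
Then $\Delta_1=1+2c/3$ and $\Delta_\infty=3/\Delta_1>\Delta_1$. The densities in the envelope are $1+h-\mathbb Eh$ with $h\in[0,c]^3$, so $a_2=\sqrt{1+2c^2/9}$.

On the triangle $\{z\ge0:\mathbb Ez=1\}$, the function $\rho$ is piecewise linear. The vertices of its pieces are the permutations of $(1,1,1)$, $(2,1,0)$ and $(3,0,0)$. The ratio $\|z\|_2/\rho(z)$ is quasiconvex on each piece, and comparing these vertices gives $b_2=\sqrt3/\Delta_1$. For $r\ge3$, a coordinate vector shows that $\Delta_r\ge3^{2/3}/\Delta_1>\Delta_2$. Hence, for every $d\ge2$,
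$$\Gamma_d=\min\left\{1+\frac{2c}3,\ \frac{\sqrt{3+2c^2/3}}{1+2c/3}\right\}.$$

**Table I. Conservatism for the risk levels used in [1].**

| $c$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| $\Gamma_1=\Gamma_{\max}$ | 1 | 1.167 | 1.333 | 1.500 | 1.667 |
| $\Gamma_d$, any $d\ge2$ | 1 | 1.167 | 1.333 | 1.225 | 1.149 |

For $c\le1/2$, the quadratic condition already has the best guarantee of any fixed degree. At the two higher risk levels, quartic forms improve the guarantee and higher degrees add nothing.

## IX. Conclusion and Future Work

For equiprobable scenarios and law-invariant coherent risk, we found exactly how far convex forms of fixed degree and maxima of polynomially many quadratics can improve the terminal condition of [1]. In the worst case over systems, neither family does better than replacing the risk measure by a single $L^r$ norm. For every polytopic risk measure that is neither an expectation nor a maximum over a set of scenarios, some systems with a fixed stability margin need degree, or logarithm of the number of pieces, polynomial in the dimension.

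These results concern the terminal condition. They do not assert that an MPC law violating it is unstable. Three questions remain open. The first is the exact constant without Assumption IV.2. The second is the sharp exponent of $n$ in Theorem VII.1. The third is whether nonconvex forms of bounded degree escape the lower bounds, since our proofs use convexity throughout.
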